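# Optimal Subsampling for Generalized Linear Models under a Budget on the Entries Read

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities, whether exact or sketched, are computed from complete rows of the data. Once reading is charged for, such methods cannot improve on a uniform subsample of the same cost. We study all adaptive algorithms that read at most $T$ individual entries. For canonical generalized linear models with known dispersion, we determine the local asymptotic minimax risk under Fisher-weighted squared error, up to absolute constants. The covariate distribution is a nonparametric nuisance, localized at an arbitrary elliptical distribution with finite, continuous Fisher information. The bound is attained by a locally tuned rule that screens each row sequentially, discards every incomplete row, and fits a conditional likelihood. When the number of covariates $p$ grows and the gain over uniform subsampling is $o(p)$, this procedure is within a factor $3+o(1)$ of the best algorithm. For logistic regression with normal scale mixture covariates and without severe class imbalance, we give the optimal gain explicitly, up to logarithmic factors. It can be polynomial in $p$. For example, it is $p^{2/3}$, up to logarithms, for $t_2$ covariates with a fixed sparse nonzero signal.

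Keywords: Conditional likelihood, Generalized linear models, Minimax lower bound, Optimal subsampling, Sublinear algorithm.

## 1. Introduction

Subsampling gives up statistical accuracy to save computation. Wang et al. [22] derived A-optimal subsampling probabilities for logistic regression, and Ai et al. [1] extended them to generalized linear models (GLMs). With $N$ rows and $p$ covariates, these probabilities take $O(Np^2)$ time to evaluate. Lee et al. [13] brought this close to $O(Np)$ with randomized transforms, in their fast A-optimal subsampling probability approximation (FASA) algorithms. Their conclusion describes a tradeoff between computing time and accuracy, but does not identify the best tradeoff possible.

A better transform cannot remove the cost of reading the rows to which it is applied. A method that reads $T$ entries in complete rows sees $T/(p+1)$ independent observations. Asymptotically, it cannot beat the maximum likelihood estimator on those observations, which is uniform subsampling. Any gain at equal reading cost must therefore come from reading some rows only in part.

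This leaves many possibilities. An algorithm may abandon a row after a few entries, return to earlier rows, impute unread values, or build gradient estimates from fragments. We ask how much the best such algorithm gains, and what it looks like.

Our results concern local asymptotic risk as $T\to\infty$. Statements about growing $p$ refer to this limiting risk.

1. For canonical GLMs with known dispersion at a regular elliptical reference model, the minimax risk is of order $p^2/(TG)$, with absolute constants (Theorem 1). Here $G\in[1,p+1]$ is the value of an optimization problem about a single row, and uniform subsampling has risk of order $p^2/T$. The bound is attained without using incomplete rows in the estimator.
2. For logistic regression with normal scale mixture covariates and a bound on class imbalance, we evaluate $G$ up to logarithmic factors and give an explicit screening algorithm (Theorem 2). The formula involves the tail of the covariate scale and the error in predicting the linear predictor from $k$ covariates.
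3. We also evaluate $G$ for linear regression with $t_\nu$ covariates ($\nu>2$), and for rare-event logistic and Poisson models with normal covariates and specified signal strengths (Theorem 3).

The main step is a simulation argument. The information in a partly read row is no greater than the information obtained by finishing that row with a suitable probability and discarding it otherwise. For elliptical covariates, doing so multiplies the expected cost by at most a constant.

The estimator is not new. It is the sampled conditional likelihood estimator of Wang and Kim [20], with antecedents in two-stage studies [3] and local case-control sampling [8]. Wang and Kim prove its efficiency within a class of estimating equations for given sampling probabilities. For two-phase studies, information bounds are known for a given design [4], and optimal designs have been studied when the inexpensive variables are fixed in advance [15, 16]. Theorem 1 also optimizes over the adaptive order in which variables are measured. Charging for individual entries comes from limited attribute observation [5, 11] and sublinear optimization [7]. Those papers give worst-case guarantees over norm-bounded data, whereas we seek the optimal risk at each model.

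Section 2 sets up the problem and states the general bound. Section 3 treats logistic regression, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Models and Optimal Subsampling under an Entry Budget

The data consist of $N$ independent copies of a row $(x,y)$, where $x\in\mathbb R^p$ and $p\ge2$. Each row has $d=p+1$ entries. Write $m=p-1$, $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$ and $\gamma=(\alpha,\beta^{\mathrm T})^{\mathrm T}$.

### 2.1. Generalized linear models and the minimax risk

Given $x$, the response has density

$$
\exp\{y\theta-\psi(\theta)\},\qquad \theta=\gamma^{\mathrm T}\tilde x, \tag{1}
$$

with respect to a nondegenerate measure $\Lambda$, where $\psi$ is finite on $\mathbb R$. This includes logistic and Poisson regression and, after rescaling, normal linear regression with known variance. Put $\mu=\psi'(\theta)$ and $v=\psi''(\theta)$. We fix a reference model satisfying the following conditions.

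**Assumption 1.** *$x=\Sigma^{1/2}z$, where $\Sigma$ is positive definite, $z$ is spherically symmetric, and $P(z=0)=0$.*

**Assumption 2.** *The matrix $F(\gamma')=E\{\psi''(\gamma'^{\mathrm T}\tilde x)\tilde x\tilde x^{\mathrm T}\}$ is finite and continuous for $\gamma'$ near $\gamma$. Write $F=F(\gamma)$.*

No bound is placed on the condition number of $\Sigma$, the signal strength, or the intercept.

An *algorithm with budget $T$* reads at most $T$ entries and returns an estimate $\tilde\gamma$. Each choice of entry may depend on all earlier values and on independent randomization. Other computation is unrestricted, so lower bounds on $T$ also bound running time from below. We assume $N\ge T$ until Remark 2.

Let $\mathcal P_{T,r}$ contain the row distributions that satisfy (1) with a parameter $\gamma'$ such that $\|\gamma'-\gamma\|\le r/\sqrt T$, and whose covariate density relative to the reference distribution is everywhere within $r/\sqrt T$ of one. These covariate distributions need not be elliptical. Define

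$$
R_{T,r}=\inf_{\text{algorithms}}\ \sup_{P'\in\mathcal P_{T,r}}
E_{P'}\min\{r,\ T(\tilde\gamma-\gamma')^{\mathrm T}F(\tilde\gamma-\gamma')\},
$$

$$
\underline R=\lim_{r\to\infty}\liminf_{T\to\infty}R_{T,r},\qquad
\overline R=\lim_{r\to\infty}\limsup_{T\to\infty}R_{T,r}.
$$

On this scale, maximum likelihood on a uniform subsample has risk $d^2$. By the classical local minimax theorem [17], no method that reads only complete rows does better.

### 2.2. Screens and the efficiency bound

A *reading rule* is a randomized decision tree that reads $K\ge1$ distinct entries of one row. A *screen* $s$ is a reading rule that ends by accepting or rejecting the row, and that accepts only after reading all $d$ entries. Let $\Delta$ indicate acceptance. The screen has inclusion probability $\pi_s(x,y)=P(\Delta=1\mid x,y)$ and cost $c_s=EK$.

---

**Algorithm 1** Screened conditional likelihood

1. Apply $s$ to successive rows while at least $d$ reads remain.
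2. Return a maximizer $\tilde\gamma$ of the concave function

$$
l(\gamma')=\sum_i\Delta_i\left[y_i\gamma'^{\mathrm T}\tilde x_i-\log\int\pi_s(x_i,y)e^{y\gamma'^{\mathrm T}\tilde x_i}\Lambda(dy)\right].
$$

---

Define

$$
\omega_s(x)=P(\Delta=1\mid x)\operatorname{Var}(y\mid x,\Delta=1)
=\min_{g\in\mathbb R}E\{\Delta(y-g)^2\mid x\}, \tag{2}
$$

and $J_s=E(\omega_s\tilde x\tilde x^{\mathrm T})$. Taking $g=\mu$ shows that $\omega_s\le v$. The next statement is a locally uniform version of the asymptotic normality result in [20].

**Proposition 1.** *Suppose that $s$ accepts only rows with $x$ in a bounded set and that $J_s$ is positive definite. Fix $r$. Under any sequence $P_T\in\mathcal P_{T,r}$ with parameters $\gamma_T$,*

$$
\sqrt T(\tilde\gamma-\gamma_T)\longrightarrow N(0,c_sJ_s^{-1})
$$

*in distribution.*

Accordingly, put $R_{\rm scr}=\inf_s c_s\operatorname{tr}(FJ_s^{-1})$, the infimum being over screens with $J_s$ positive definite.

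Choose a unit vector parallel to $\Sigma^{1/2}\beta$, arbitrarily if $\beta=0$. Let $z_\perp\in\mathbb R^m$ be the component of $z$ orthogonal to it. The *gain* of a screen and the *optimal gain* are

$$
G_s=\frac d{c_s}\cdot\frac{E(\omega_s\|z_\perp\|^2)}{E(v\|z_\perp\|^2)},
\qquad G=\sup_sG_s. \tag{3}
$$

Thus $G_s$ is the fraction of the information in these $m$ directions that is retained, divided by the fraction of the row that is read. The screen that accepts everything has gain one, and $1\le G\le d$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\frac{p^2-1}{\kappa G}\ \le\ \underline R\ \le\ \overline R\ \le\ R_{\rm scr}\ \le\ \frac{20d^2}{G},
\qquad \kappa=3+\frac4m\sum_{j=1}^m\frac1j\le7. \tag{4}
$$

*Along any sequence of such models with $p\to\infty$ and $G=o(p)$,*

$$
R_{\rm scr}\le\{1+o(1)\}\frac{p^2}{G}\le\{3+o(1)\}\,\underline R.
$$

The quantity $G$ involves only complete rows and independent decisions across rows. The lower bound nevertheless covers imputation, augmented estimating equations, and arbitrary adaptation across rows.

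**Remark 1.** As in locally optimal design [6], the screen is tuned to the reference model. The lower bound allows competitors the same knowledge. The likelihood in Algorithm 1 is valid however the screen was tuned and uses no model for the covariates. The lower bound relies on the covariate distribution being a nuisance, and is not claimed when that distribution is known exactly.

**Remark 2.** Larger budgets are covered too. If $T/N\to\tau\in[1,d]$, replace $c_s$ by $\max(c_s,\tau)$ in the definitions of $G$ and $R_{\rm scr}$. Then (4) holds with $\kappa+1$ in place of $\kappa$; see Appendix B.3.

## 3. Fast Screening for Logistic Regression

In this section $\mu=(1+e^{-\theta})^{-1}$, and

$$
x=\xi\Sigma^{1/2}\eta,\qquad \eta\sim N(0,I_p), \tag{5}
$$

where $\xi>0$ is independent of $\eta$. Normal covariates have $\xi=1$, and multivariate $t_\nu$ covariates have $\xi^2=\nu/\chi^2_\nu$.

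### 3.1. A formula for the optimal gain

For $0\le k\le p$, let

$$
b_k=\min_{\|\beta'\|_0\le k}\{(\beta-\beta')^{\mathrm T}\Sigma(\beta-\beta')\}^{1/2}, \tag{6}
$$

where $\|\cdot\|_0$ counts nonzero coordinates. Given $\xi$, the standard deviation of $\theta$ after reading the best $k$ covariates is $\xi b_k$. In particular, $b_0$ is the signal strength and $b_p=0$. Define

$$
D(a)=\sum_{k=0}^p(1+ab_k),\qquad I(a)=E\{\xi^2v\,1(\xi\ge a)\},
$$

$$
G_*=\frac d{I(0)}\sup_{a>0}\min\left\{\frac{a^2}{D(a)},\ I(a)\right\}. \tag{7}
$$

Informally, $D(a)$ is the cost of finding and reading one row of scale $a$ near the decision boundary. Such a row carries information of order $a^2$ in a typical direction. The term $I(a)$ accounts for the supply of rows of that scale.

**Theorem 2.** *Consider logistic regression with covariates (5) and $I(0)<\infty$. For every $\alpha$, $\beta$ and $\Sigma$,*

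$$
G\le C\sqrt{\log d}\;G_*,
$$

*where $C$ is absolute. If $|\alpha|\le A(1+\xi b_0)$ almost surely, then also*

$$
G\ge c_A\,G_*/\log d,
$$

*where $c_A>0$ depends only on $A$.*

The condition on the intercept holds whenever $|\alpha|\le A$. For normal covariates, it also allows the intercept to grow in proportion to the signal.

### 3.2. A sequential screen

The lower bound on $G$ comes from the following screen. Put $\ell=\lceil\log_2p\rceil$, $L=\lceil4\log(2d)\rceil$ and $t=\sqrt{2\log d}$, and suppose $p\ge L+\ell+1$.

For $0\le j<\ell$, let $\beta^{(j)}$ attain (6) with $k=2^j$, and put $\theta_j=\alpha+x^{\mathrm T}\beta^{(j)}$. Choose $\Sigma$-orthonormal vectors $w_1,\ldots,w_L$ that are supported on the first $L+\ell+1$ coordinates and are $\Sigma$-orthogonal to $\beta$ and to every $\beta^{(j)}$. They exist because there are only $\ell+1$ linear constraints.

---

**Algorithm 2** Sequential screen for logistic regression, with scale threshold $a$

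1. Read the first $L+\ell+1$ covariates and compute $\hat\xi^2=L^{-1}\sum_{i=1}^L(w_i^{\mathrm T}x)^2$. Reject if $\hat\xi<a/2$.
2. For $j=0,\ldots,\ell-1$, read the covariates in the support of $\beta^{(j)}$. Reject as soon as
$$
|\theta_j|>A+1+2(A+t)\hat\xi\,b_{2^j}.
$$
3. Read the remaining entries and accept.

---

Acceptance does not depend on $y$, so Algorithm 1 becomes ordinary logistic regression on the accepted rows. To attain the risk bound, Appendix B.2 spends part of the budget on uniformly chosen rows.

Favoring rows near the boundary is familiar from margin-based active learning [2]. Stopping the evaluation of a score early appears in classifier cascades [18] and attentive online learning [14]. Theorems 1 and 2 show that, under their assumptions, no use of the entries improves on this combination by more than logarithmic factors.

**Remark 3.** The screen depends on $\gamma$, $\Sigma$ and $a$, much as A-optimal probabilities depend on unknown parameters. We treat these quantities as given. For diagonal $\Sigma$, the vectors $\beta^{(j)}$ are found by sorting. For general $\Sigma$, they require a best-subset search, whose cost is independent of $N$ and $T$ but may be exponential in $p$.

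## 4. Examples

The examples are analytical. By Theorem 1, each value of $G$ is, up to absolute constants, the largest factor by which an algorithm can reduce the risk of uniform subsampling at the same budget.

### 4.1. Logistic regression

Suppose $|\alpha|\le A$. Appendix C shows that $E(v\mid\xi)\asymp(1+\xi b_0)^{-1}$, with constants depending on $A$.

*Normal covariates.* Formula (7) reduces to

$$
G_*\asymp\frac{1+b_0}{1+d^{-1}\sum_{k=0}^pb_k}.
$$

If $\Sigma=I_p$ and $\beta$ has $q$ nonzero coefficients of equal magnitude, then $G_*\asymp\min(1+b_0,\ p/q)$. For $q=p$, no algorithm gains more than $O(\sqrt{\log p})$, however strong the signal. For $q\asymp p^{2/3}$ coefficients of unit magnitude, the gain is $p^{1/3}$ up to logarithms.

*Multivariate $t_\nu$ covariates.* Fix $\nu>1$ and suppose $b_0\asymp1$. Assumption 2 holds because $E\xi<\infty$ and $E(v\|\tilde x\|^2\mid\xi)=O(1+\xi)$, locally uniformly in $\gamma$. Since $I(a)\asymp\min(1,a^{1-\nu})$,

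$$
G_*\asymp\min\left\{p^{2/(\nu+1)},\ p\Big(\sum_{k=0}^pb_k\Big)^{1/\nu-1}\right\}.
$$

Cases 3 and 4 of the logistic simulations in [13] use $t_2$ covariates and three fixed nonzero slopes. As the dimension of those designs grows, the optimal gain is $p^{2/3}$ up to logarithms. The gain of FASA at the same reading cost is at most one.

### 4.2. Other generalized linear models

In the following cases, a screen that inspects one entry gives the stated order of $G$. We keep the notation $b_0^2=\beta^{\mathrm T}\Sigma\beta$.

**Theorem 3.** *The following statements hold for every positive definite $\Sigma$.*

*(a) In linear regression with normal errors of known variance and $t_\nu$ covariates, $\nu>2$, we have $G\asymp p^{2/\nu}$, with constants depending only on $\nu$.*

*(b) In logistic regression with normal covariates and $b_0\le B$, we have $G\asymp\min(p,e^{|\alpha|})$, with constants depending only on $B$.*

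*(c) In Poisson regression with normal covariates, $\alpha=0$ and $b_0=\varrho\sqrt{2\log d}$ for fixed $0<\varrho<1$, we have $G=p^{2\varrho-\varrho^2+o(1)}$ as $p\to\infty$.*

The screen in (a) selects extreme values of one covariate, in the spirit of information-based subdata selection [21]. The screen in (b) is case-control sampling, whose efficiency for rare events is studied in [19].

## 5. Conclusion

Under Assumptions 1 and 2, the best local accuracy obtainable from $T$ entries is determined, up to absolute constants, by a screening problem for one row. Incomplete rows help decide what to read, but using them for estimation improves the optimal risk by at most a constant factor. The gain over uniform subsampling ranges from a constant to a power of $p$.

The results have three main limits. They let $T\to\infty$ before $p$ grows, and do not quantify the pilot sample needed to tune a screen. The factor three is not claimed to be sharp. Finally, for logistic regression with both a strong signal and severe imbalance, Theorem 1 applies, but we have not evaluated $G$ explicitly.

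## References

[1] Ai, M., Yu, J., Zhang, H., Wang, H., 2021. Optimal subsampling algorithms for big data regressions. Statistica Sinica 31, 749–772.

[2] Balcan, M.F., Broder, A., Zhang, T., 2007. Margin based active learning, in: Conference on Learning Theory.

[3] Breslow, N.E., Cain, K.C., 1988. Logistic regression for two-stage case-control data. Biometrika 75, 11–20.

[4] Breslow, N., McNeney, B., Wellner, J.A., 2003. Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. Annals of Statistics 31, 1110–1139.

[5] Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O., 2011. Efficient learning with partially observed attributes. Journal of Machine Learning Research 12, 2857–2878.

[6] Chernoff, H., 1953. Locally optimal designs for estimating parameters. Annals of Mathematical Statistics 24, 586–602.

[7] Clarkson, K.L., Hazan, E., Woodruff, D.P., 2012. Sublinear optimization for machine learning. Journal of the ACM 59.

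[8] Fithian, W., Hastie, T., 2014. Local case-control sampling: efficient subsampling in imbalanced data sets. Annals of Statistics 42, 1693–1724.

[9] Gassiat, E., Stoltz, G., 2024. The van Trees inequality in the spirit of Hájek and Le Cam. Statistical Science 39.

[10] Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

[11] Hazan, E., Koren, T., 2012. Linear regression with limited observation, in: International Conference on Machine Learning.

[12] Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report.

[13] Lee, J., Schifano, E.D., Wang, H., 2024. Fast optimal subsampling probability approximation for generalized linear models. Econometrics and Statistics 29, 224–237.

[14] Pelossof, R., Ying, Z., 2011. Rapid learning with stochastic focus of attention. arXiv preprint.

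[15] Reilly, M., 1996. Optimal sampling strategies for two-stage studies. American Journal of Epidemiology 143, 92–100.

[16] Tao, R., Zeng, D., Lin, D.Y., 2020. Optimal designs of two-phase studies. Journal of the American Statistical Association 115, 1946–1959.

[17] van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

[18] Viola, P., Jones, M., 2001. Rapid object detection using a boosted cascade of simple features, in: Conference on Computer Vision and Pattern Recognition.

[19] Wang, H., 2020. Logistic regression for massive data with rare events, in: International Conference on Machine Learning.

[20] Wang, H., Kim, J.K., 2022. Maximum sampled conditional likelihood for informative subsampling. Journal of Machine Learning Research 23.

[21] Wang, H., Yang, M., Stufken, J., 2019. Information-based optimal subdata selection for big data linear regression. Journal of the American Statistical Association 114, 393–405.

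[22] Wang, H., Zhu, R., Ma, P., 2018. Optimal subsampling for large sample logistic regression. Journal of the American Statistical Association 113, 829–844.

# Supplementary Materials

## Appendix A. Proof of Proposition 1

Constants in this appendix may depend on the model and the screen. For accepted rows and parameters near $\gamma$, the natural parameter stays in a compact interval.

Fix $x$, write $E_\theta$ for expectation over $y$, and put $\bar\pi_\theta=E_\theta\pi_s(x,y)$. On that interval, $y$ and all likelihood ratios have bounded moments of every order. The Cauchy–Schwarz inequality gives $\bar\pi_\theta\le C\bar\pi_{\theta'}^{1/2}$ and $E_{\theta'}(\pi_s|y|^k)\le C\bar\pi_{\theta'}^{1/2}$. Hence

$$
\bar\pi_\theta\sup_{\theta'}E_{\theta'}(|y|^k\mid\Delta=1)\le C,\qquad k\le4. \tag{A.1}
$$

The first derivative in $\theta'$ of one row's contribution to $l$ is $\Delta\{y-E_{\theta'}(y\mid\Delta=1)\}$. The next two are $-\Delta$ times the second and third conditional cumulants.

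Under $P_T$, the score at $\gamma_T$ therefore has mean zero. By (A.1), it has a bounded fourth moment, the Hessian has a bounded second moment, and the local supremum of the third derivative has a bounded mean. The score covariance equals the expected negative Hessian, and both tend to $J_s$ by dominated convergence.

The distributions $P_T$ converge to the reference distribution in total variation. The number $n$ of rows processed thus satisfies $n/T\to1/c_s$ in probability. Kolmogorov's maximal inequality allows $n$ to be replaced by $\lfloor T/c_s\rfloor$ in the normalized score and Hessian. Taylor expansion and Lyapunov's theorem give, for each fixed $w$,

$$
l(\gamma_T+w/\sqrt T)-l(\gamma_T)=w^{\mathrm T}Z_T-\frac{w^{\mathrm T}J_sw}{2c_s}+o_P(1),
\qquad Z_T\longrightarrow N(0,J_s/c_s).
$$

For a concave process, this expansion implies that the maximizing $w$ equals $c_sJ_s^{-1}Z_T+o_P(1)$ [12]. ∎

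## Appendix B. Proof of Theorem 1

Put

$$
u=z_\perp/\|z_\perp\|,\qquad f=E(v\|z_\perp\|^2)/m,\qquad \lambda=Gmf/d.
$$

Let $z_0$ be the remaining coordinate of $z$. The linear predictor depends only on $z_0$. By Assumption 1, $u$ is uniform on the unit sphere of $\mathbb R^m$ and independent of $(z_0,\|z_\perp\|,y)$. Consequently,

$$
E(vz_\perp z_\perp^{\mathrm T})=fI_m,\qquad
E(\omega_s\|z_\perp\|^2)\le\lambda c_s\quad\text{for every screen }s. \tag{B.1}
$$

### Appendix B.1. Lower bound

In (2), the minimizing $g$ depends on the screen. We first find one function that works for all screens.

**Lemma 1.** *There is a function $g(x)$ with $E\{(g-\mu)^2\|z_\perp\|^2\}<\infty$ such that every screen satisfies*

$$
E\{\Delta(y-g)^2\|z_\perp\|^2\}\le\lambda c_s.
$$

*Proof.* Let $\mathcal H$ be the Hilbert space of functions $\phi(x)$ with squared norm $E(\phi^2\|z_\perp\|^2)$. The functional

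$$
\Psi_s(\phi)=E\{\pi_s(x,y)(y-\mu-\phi)^2\|z_\perp\|^2\}-\lambda c_s
$$

is convex and continuous on $\mathcal H$.

Let $\mu+\phi_s$ be a pointwise minimizer in (2). The functions $\phi_s1(|\phi_s|\|z_\perp\|\le n)$ belong to $\mathcal H$. Letting $n\to\infty$, dominated convergence and (B.1) show that $\inf_{\mathcal H}\Psi_s\le0$. For the screen $s_1$ that accepts everything,

$$
\Psi_{s_1}(\phi)=mf+\|\phi\|_{\mathcal H}^2-\lambda d.
$$

Take finitely many screens $s_1,\ldots,s_k$, including this one. The function $\max_i\Psi_{s_i}$ is convex, continuous and coercive, so it attains a minimum $e$.

The convex set $\{t\in\mathbb R^k:t_i\ge\Psi_{s_i}(\phi)\text{ for all }i,\text{ for some }\phi\}$ is disjoint from $(-\infty,e)^k$. Separating the two sets gives probability weights $q_i$ with $\sum_iq_i\Psi_{s_i}(\phi)\ge e$ for every $\phi$. This sum is $\Psi_s$ for the screen that runs $s_i$ with probability $q_i$. Hence $e\le0$.

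The weakly closed sets $\{\Psi_s\le0\}$ therefore have the finite intersection property, and $\{\Psi_{s_1}\le0\}$ is weakly compact. They have a common point $\phi$, and we take $g=\mu+\phi$. ∎

The next lemma passes from screens to arbitrary reading rules.

**Lemma 2.** *Let a reading rule read $K$ entries, and let $\mathcal F$ be generated by its randomization and the entries read. Then*

$$
E\big\|E\{(y-g)z_\perp\mid\mathcal F\}\big\|^2\le\kappa\lambda\,EK.
$$

*Proof.* Define $\rho=\|E(uu^{\mathrm T}\mid\mathcal F)\|_{\rm op}\le1$. Conditional Cauchy–Schwarz, applied in each unit direction, gives

$$
\big\|E\{(y-g)z_\perp\mid\mathcal F\}\big\|^2
\le\rho\,E\{(y-g)^2\|z_\perp\|^2\mid\mathcal F\}.
$$

Form a screen by running the reading rule and then, with probability $\rho$, reading the rest of the row and accepting it. This is a valid screen because $\rho$ is $\mathcal F$-measurable. By Lemma 1,

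$$
E\big\|E\{(y-g)z_\perp\mid\mathcal F\}\big\|^2
\le\lambda\big[EK+E\{(d-K)\rho\}\big]. \tag{B.2}
$$

It remains to bound the cost of finishing the row. Let $\mathcal G_0$ be generated by $(z_0,\|z_\perp\|,y)$ and the randomization. Given $\mathcal G_0$, each entry reveals at most one linear functional of $u$.

Apply Gram–Schmidt to these functionals in the order read, skipping dependent ones. This gives orthonormal directions $a_1,\ldots,a_k$, where $k\le K$ is random. Continue predictably to a basis $a_1,\ldots,a_m$, and let $\mathcal G_j$ be generated by $\mathcal G_0$ and $a_1^{\mathrm T}u,\ldots,a_j^{\mathrm T}u$. Then $a_{j+1}$ is $\mathcal G_j$-measurable, $k$ is a stopping time, and $\mathcal F\subseteq\mathcal G_k$.

Given $\mathcal G_j$ with $j<m$, the unrevealed part of $u$ is uniform on a sphere of radius at most one in $m-j$ dimensions. Thus

$$
E\{(a_{j+1}^{\mathrm T}u)^2\mid\mathcal G_j\}\le\frac1{m-j},\qquad
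\|E(uu^{\mathrm T}\mid\mathcal G_k)\|_{\rm op}\le\sum_{j=0}^{k-1}(a_{j+1}^{\mathrm T}u)^2+\frac1{m-k},
$$

where the last term is omitted if $k=m$.

By convexity, $\rho$ is at most the conditional expectation, given $\mathcal F$, of this operator norm. Also, $K$ is $\mathcal F$-measurable and $d-K\le d-j$ for $j\le k$. Therefore

$$
E\{(d-K)\rho\}\le E\sum_{j=0}^{\min(k,m-1)}\frac{d-j}{m-j}.
$$

Since $d=m+2$, the summands equal $1+2/(m-j)$ and increase with $j$. The average of any initial segment is at most the full average, which is $1+(2/m)\sum_{j=1}^mj^{-1}$. There are at most $K+1\le2K$ terms. It follows that $E\{(d-K)\rho\}\le(\kappa-1)EK$, and (B.2) proves the lemma. ∎

*A least favorable submodel.* Fix $\epsilon>0$. Choose a bounded, mean-zero function $h(x)\in\mathbb R^m$ within $L^2$ distance $\epsilon$ of

$$
(\mu-g)z_\perp-E\{(\mu-g)z_\perp\}.
$$

For small $\delta\in\mathbb R^m$, let $P_\delta$ have natural parameter $\theta+\delta^{\mathrm T}z_\perp$ and relative covariate density $1+\delta^{\mathrm T}h$. It satisfies (1) with a parameter $\gamma_\delta$ that is affine in $\delta$. Its score is

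$$
S_\delta=\{y-\psi'(\theta+\delta^{\mathrm T}z_\perp)\}z_\perp+\frac h{1+\delta^{\mathrm T}h}.
$$

By Assumption 2 and Scheffé's lemma, its information is continuous in $\delta$. The family is therefore differentiable in quadratic mean [17, Lemma 7.6].

Write $\|\cdot\|_\delta$ for the $L^2(P_\delta)$ norm. The score $S_0$ is within $\epsilon$ of the centered version of $(y-g)z_\perp$. Centering cannot increase an $L^2$ norm, so Lemma 2 gives

$$
\|E_0(S_0\mid\mathcal F)\|_0\le\sqrt{\kappa\lambda E_0K}+\epsilon.
$$

We need this bound near zero, uniformly over reading rules. Let $L_\delta=dP_\delta/dP_0$. Pointwise convergence and convergence of norms give $L_\delta^{1/2}\to1$ and $L_\delta^{1/2}S_\delta\to S_0$ in $L^2(P_0)$.

For a function $S$ bounded in norm by $M$,

$$
\|E_\delta(S\mid\mathcal F)\|_\delta^2=\sup_\phi E_\delta(2\phi^{\mathrm T}S-\|\phi\|^2),
$$

where $\phi$ is $\mathcal F$-measurable and bounded by $M$. This differs from its value at zero by at most $3M^2E_0|L_\delta-1|$, whatever the rule. Moreover, $\|S_\delta-S\|_\delta\to\|S_0-S\|_0$, which can be made arbitrarily small by the choice of $S$. Finally, $|E_\delta K-E_0K|\le dE_0|L_\delta-1|$.

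Since $K\ge1$, there is a neighborhood of zero on which every reading rule satisfies

$$
\|E_\delta(S_\delta\mid\mathcal F)\|_\delta^2\le(\sqrt{\kappa\lambda}+2\epsilon)^2E_\delta K. \tag{B.3}
$$

*Adaptation across rows.* Consider any algorithm with budget $T$. Let $M_{i,j}$ be the conditional expectation of the score of row $i$, given the algorithm's randomization and its first $j$ reads.

By induction on $j$, the rows are conditionally independent given this history. Each has its conditional distribution given its own revealed entries. Thus $M_{i,j}$ is a martingale that starts at zero and changes only when row $i$ is read.

The transcript is a statistic of the data and the randomization. Its distribution is therefore differentiable in quadratic mean, with score $\sum_iM_{i,T}$. Only one row changes at each step, so orthogonality of martingale increments shows that its information matrix satisfies

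$$
\operatorname{tr}\mathcal I(\delta)=\sum_iE_\delta\|M_{i,T}\|^2.
$$

Condition on the randomization and on all rows except row $i$. The algorithm then either never touches row $i$ or applies a reading rule to it. Inequality (B.3), summed over the rows, gives

$$
\operatorname{tr}\mathcal I(\delta)\le(\sqrt{\kappa\lambda}+2\epsilon)^2T. \tag{B.4}
$$

*From information to risk.* For a family that is differentiable in quadratic mean, the van Trees inequality [9, 10] with a product cosine-squared prior on $[-b,b]^m$ gives

$$
\sup_\delta E_\delta\|\tilde\delta-\delta\|^2\ge
\frac{m^2}{\sup_\delta\operatorname{tr}\mathcal I(\delta)+10m/b^2}.
$$

Take $b=a/\sqrt T$ with $a$ fixed. For large $r$ and $T$, this submodel lies in $\mathcal P_{T,r}$.

Project $\tilde\gamma$ onto the convex set $\{\gamma_\delta:\delta\in[-b,b]^m\}$ in the $F$-norm, and call the result $\gamma_{\tilde\delta}$. Projection does not increase the loss. By (B.1), the scaled loss after projection is $Tf\|\tilde\delta-\delta\|^2$. This is at most $4fma^2$, which is below $r$ for large $r$. Hence

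$$
\underline R\ge\frac{fm^2}{(\sqrt{\kappa\lambda}+2\epsilon)^2+10m/a^2}.
$$

Letting $a\to\infty$ and $\epsilon\to0$ gives $\underline R\ge md/(\kappa G)$, and $md=p^2-1$.

### Appendix B.2. Upper bound

A screen can be modified to reject, after reading them, all rows with $\|x\|>M$. Its cost is unchanged, and its information increases to $J_s$ as $M\to\infty$. The truncated loss is bounded and continuous, so Proposition 1 gives $\overline R\le R_{\rm scr}$.

The gain controls only a trace of the information. We must show that this information is spread over almost all directions.

Fix a screen with $G_s>0$ and put $M_s=d/G_s\ge1$. Let $Q$ be the distribution of $u$ after weighting by $\omega_s\|z_\perp\|^2$. Because $\omega_s\le v$ and $u$ is independent of $v\|z_\perp\|^2$, its density relative to the uniform distribution is at most

$$
\frac{E(v\|z_\perp\|^2)}{E(\omega_s\|z_\perp\|^2)}=\frac d{c_sG_s}\le M_s.
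$$

Fix $0<\epsilon<1$. Suppose $mE_Q(uu^{\mathrm T})$ has exactly $k$ eigenvalues below $1-\epsilon$. Let $\Pi$ project onto their eigenvectors and put $X=m\|\Pi u\|^2$, so that $E_QX\le(1-\epsilon)k$.

Under the uniform distribution, represent $u$ as the direction of a standard normal vector. Then $X$ is the conditional expectation of a $\chi_k^2$ variable given $u$. Two applications of Jensen's inequality give, for $a>0$,

$$
e^{-a(1-\epsilon)k}\le E_Qe^{-aX}\le M_s(1+2a)^{-k/2}\le M_se^{-ak+a^2k}.
$$

Taking $a=\epsilon/2$ yields

$$
k\le4\epsilon^{-2}\log M_s. \tag{B.5}
$$

Let $e_1,\ldots,e_d$ be the eigenvalues of $(d/c_s)F^{-1/2}J_sF^{-1/2}$. Consider the $m$-dimensional space of vectors $w$ with $w^{\mathrm T}\tilde x=\delta^{\mathrm T}z_\perp$ for some $\delta$. On this space,

$$
\frac d{c_s}\,\frac{w^{\mathrm T}J_sw}{w^{\mathrm T}Fw}
=G_s\frac{\delta^{\mathrm T}\{mE_Q(uu^{\mathrm T})\}\delta}{\|\delta\|^2}.
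$$

By the Courant–Fischer theorem, at least $m-k=d-k-2$ of the $e_i$ are at least $(1-\epsilon)G_s$.

Mix $s$ with the screen that accepts everything, so that the latter accounts for a fraction $\epsilon$ of the expected cost. Call the mixture $s'$. By (2), $\omega_s$ is a concave function of $\pi_s$, and hence

$$
J_{s'}/c_{s'}\succeq\epsilon F/d+(1-\epsilon)J_s/c_s.
$$

Together with (B.5), this gives

$$
R_{\rm scr}\le d\sum_{i=1}^d\frac1{\epsilon+(1-\epsilon)e_i}
\le\frac{d^2}{G_s}\left\{\frac1{(1-\epsilon)^2}+\frac{2+4\epsilon^{-2}\log M_s}{\epsilon M_s}\right\}. \tag{B.6}
$$

Let $G_s\to G$. For $\epsilon=1/2$, the braces are at most $4+4+32/e<20$, which proves (4). If $d/G\to\infty$, they tend to $(1-\epsilon)^{-2}$ for each fixed $\epsilon$. Since $\kappa\to3$, the second assertion follows. ∎

### Appendix B.3. Larger budgets

In the setting of Remark 2, the inequality in (B.1) holds with $c_s+\tau$ in place of $c_s$. This cost is affine under mixtures, so Lemma 1 holds with the same replacement. Lemma 2 then gives $\lambda(\kappa EK+\tau)$. Summing over at most $N$ rows replaces $\kappa$ by $\kappa+1+o(1)$ in (B.4).

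For the upper bound, Algorithm 1 also stops when the rows run out. It processes $\{1+o_P(1)\}T/\max(c_s,\tau)$ rows. The cost $\max(c_s,\tau)$ is convex under mixtures and equals $d$ for the screen that accepts everything. Choosing the mixture weights by this cost gives (B.6) as before. ∎

## Appendix C. Proof of Theorem 2

We first simplify the gain for any GLM with covariates (5). Here $f=E(\xi^2v)$. Define

$$
G_s'=\frac{dE(\xi^2\omega_s)}{fc_s},\qquad G'=\sup_sG_s'.
$$

**Lemma 3.** *$G'/8\le G\le9G'/2$.*

*Proof.* Write $\|z_\perp\|^2=m\xi^2X$, where $X\sim\chi_m^2/m$ is independent of $(\xi,\theta)$. We have $|X-1|\le\frac12+\frac12(X-1)^2$ and $\omega_s\le v$. Therefore

$$
|E\{\xi^2\omega_s(X-1)\}|\le\tfrac12E(\xi^2\omega_s)+f/m.
$$

Since $d/m\le3$ and $c_s\ge1$, it follows that $|G_s-G_s'|\le G_s'/2+3$. Both $G$ and $G'$ are at least one, which gives the result. ∎

For logistic regression, $f=I(0)$. Let $\lambda_*$ be the supremum in (7), so that $G_*=d\lambda_*/f$.

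### Appendix C.1. Upper bound on the gain

Let $\theta=\theta_*+\sigma Z$, where $Z$ is standard normal. Since $v=d\mu/d\theta$, Gaussian integration by parts gives

$$
\sigma Ev=E(Z\mu)\le tE\mu+E(Z-t)_+\le tE\mu+1/d.
$$

Also $v\le\mu$, and the same argument applies to $1-\mu$. Thus, for $j\in\{0,1\}$,

$$
(1+\sigma)Ev\le(1+t)E\{P(y=j\mid\theta)\}+1/d. \tag{C.1}
$$

Fix a screen, and condition on its randomization and on $\xi$. Run it with the response held at $j$. It is then a decision tree on a normal covariate vector.

For $0\le k<p$, let $B_{jk}$ be the event that this tree reads more than $k$ covariates. The event is determined by the first $k$ covariates read. On this event and given those values, $\theta$ is normal with standard deviation at least $\xi b_k$. Apply (C.1), sum over $j$ and $k$, and remove the conditioning. This gives

$$
\sum_{j=0}^1\sum_{k=0}^{p-1}E\{(1+\xi b_k)v\,1_{B_{jk}}\}\le(1+t)c_s+2,
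$$

because $\sum_{j,k}E\{P(y=j\mid x)1_{B_{jk}}\}$ is the expected number of covariates actually read.

Acceptance with response $j$ implies every $B_{jk}$. Taking $g=\mu$ in (2) shows that $\omega_s\le v\{\pi_s(x,0)+\pi_s(x,1)\}$. Moreover, $D(\xi)\le2\sum_{k<p}(1+\xi b_k)$. Hence

$$
E\{\omega_sD(\xi)\}\le2(t+3)c_s. \tag{C.2}
$$

The function $a^2/D(a)$ increases continuously from zero to infinity. Choose $a$ with $a^2/D(a)=2\lambda_*$. Then $I(a)\le\lambda_*$ by the definition of $\lambda_*$. Splitting at $\xi=a$ gives

$$
E(\xi^2\omega_s)\le I(a)+\frac{a^2}{D(a)}E\{\omega_sD(\xi)\}\le(4t+13)\lambda_*c_s.
$$

Thus $G'\le(4t+13)G_*$, and Lemma 3 proves the first assertion.

### Appendix C.2. Analysis of Algorithm 2

Constants below depend only on $A$. Since $G\ge1$ and $G_*\le d$, we may assume that $p$ is large enough for Algorithm 2 to be defined and for $2\ell/d\le1/2$.

Given $\xi$, the linear predictor is normal with mean $\alpha$ and standard deviation $\xi b_0$. Some point of $[-A,A]$ lies within $A\xi b_0$ of $\alpha$. Integrating the density within distance $\min(1,\xi b_0)$ of that point gives the first inequality below. The second follows from $v\le1/4$ and $\int v\,d\theta=1$:

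$$
P(|\theta|\le A+1\mid\xi)\ge\frac c{1+\xi b_0},\qquad
E(v\mid\xi)\le\frac1{1+\xi b_0}. \tag{C.3}
$$

Both are immediate when $b_0=0$. They also give the estimate for $E(v\mid\xi)$ used in Section 4.1.

By construction, $\hat\xi^2/\xi^2\sim\chi_L^2/L$ independently of $(\xi,\theta,\theta_0,\ldots,\theta_{\ell-1})$. Let $\mathcal E=\{\xi/2\le\hat\xi\le2\xi\}$. The chi-squared Chernoff bounds give $P(\mathcal E^c)\le2e^{-0.3L}\le1/d$. Put

$$
\phi(\xi)=P(\mathcal E,\ \hat\xi\ge a/2\mid\xi),\qquad
U=E\frac{\xi^2\phi(\xi)}{1+\xi b_0}.
$$

Then $\phi\ge1/2$ when $\xi\ge a$, and $\phi=0$ when $\xi<a/4$. By (C.3), $U\ge I(a)/2$.

*Information.* If $b_0=0$, every test in Step 2 is passed. Otherwise, put $\rho_j=b_{2^j}^2/b_0^2$. Given $(\xi,\theta)$, the variable $\theta_j$ is normal with mean $(1-\rho_j)\theta+\rho_j\alpha$ and standard deviation at most $\xi b_{2^j}$.

When $|\theta|\le A+1$, the absolute value of that mean is at most $A+1+A\xi b_{2^j}$. On $\mathcal E$, the conditional probability of failing any test in Step 2 is then at most $2\ell e^{-t^2/2}\le1/2$.

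The screen ignores $y$, so $\omega_s=v\Delta$. Since $v\ge c$ when $|\theta|\le A+1$, inequality (C.3) gives

$$
E(\xi^2\omega_s)\ge cU. \tag{C.4}
$$

*Cost.* On $\mathcal E$, the threshold in test $j$ is at most $4(A+t)(1+\xi b_{2^j})$. Given $\xi$, the probability that $|\theta_j|$ is below this bound is at most

$$
Ct\,\frac{1+\xi b_{2^j}}{1+\xi b_0}.
$$

This is trivial if $b_{2^j}\ge b_0/2$ or $\xi b_0\le1$. In the remaining case, it follows from the normal density bound, because $\theta_j$ has standard deviation at least $\xi b_0/2$.

At most $C\log d$ entries are read up to the first test in Step 2. Passing test $j$ causes at most $2^{j+2}$ further reads before the next test or acceptance. Monotonicity of $b_k$ gives $\sum_{j<\ell}2^j(1+\xi b_{2^j})\le2D(\xi)$. The event $\mathcal E^c$ contributes at most one to the expected cost. Therefore

$$
c_s\le C\log d+Ct\,E\frac{\phi(\xi)D(\xi)}{1+\xi b_0}.
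$$

Where $\phi>0$, we have $D(\xi)/\xi^2\le16D(a)/a^2$. Using $U\ge I(a)/2$, we obtain, whenever $I(a)>0$,

$$
c_s\le\frac{CU\log d}{\min\{I(a),\,a^2/D(a)\}}.
$$

Combine this with (C.4) and take the supremum over $a$. This gives $G'\ge cG_*/\log d$, and Lemma 3 completes the proof. ∎

## Appendix D. Proof of Theorem 3

By Lemma 3, it suffices to estimate $G'$. Every screen satisfies $c_s\ge1$ and $P(\Delta=1)\le c_s/d$.

**(a)** Rescale so that $v=1$ and $\varepsilon=y-\mu$ is standard normal. Then $f\asymp1$ and $P(\xi^2\varepsilon^2>a)\le Ca^{-\nu/2}$. For $a=d^{2/\nu}$, equation (2) gives

$$
E(\xi^2\omega_s)\le aP(\Delta=1)+E(\xi^2\varepsilon^2-a)_+\le Cd^{2/\nu-1}c_s.
$$

For the reverse bound, read $x_1$ and accept when $|x_1|\ge d^{1/\nu}\Sigma_{11}^{1/2}$. This has probability $O(1/d)$, so $c_s=O(1)$. Given $\xi\ge d^{1/\nu}$, acceptance has probability at least $0.3$. Since $\omega_s=\Delta$,

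$$
E(\xi^2\omega_s)\ge0.3\,E\{\xi^21(\xi\ge d^{1/\nu})\}\ge cd^{2/\nu-1}.
$$

**(b)** By symmetry, assume $\alpha\le0$. Then $f=Ev\asymp e^\alpha$. For a binary response, $\omega_s\le P(\Delta=1\mid x)/4$. Hence $G'\le\min\{d,1/(4f)\}$.

For the reverse bound, read $y$, accept every case, and accept each control with probability $e^\alpha$. This screen has

$$
c_s\le1+Cde^\alpha,\qquad \omega_s=\frac\mu{1+e^{\theta-\alpha}}.
$$

The event $|\theta-\alpha|\le B$ has probability above $1/2$, so $E\omega_s\ge ce^\alpha$. Thus $G'\ge cd/(1+de^\alpha)$.

**(c)** Put $\mu_0=d^{2\varrho}$. Normal tail bounds give $f=d^{\varrho^2}$ and, for each fixed $a>0$,

$$
P(\mu>a\mu_0)=d^{-1+o(1)},\qquad E\{\mu\,1(\mu>\mu_0)\}\le\mu_0/d.
$$

For a fixed integer $k\ge2$, Poisson moments satisfy $E(|y-\mu|^{2k}\mid\mu)\le C_k\mu_0^k$ when $\mu\le\mu_0$. Equation (2) and Hölder's inequality give

$$
E\omega_s\le\mu_0/d+C_k\mu_0(c_s/d)^{1-1/k}\le C_k'\mu_0d^{-1+1/k}c_s.
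$$

As $k$ is arbitrary, $G'\le d^{2\varrho-\varrho^2+o(1)}$.

For the reverse bound, read $y$ and accept when $y\ge\mu_0/2$. A Poisson Chernoff bound gives $P(\Delta=1)\le P(\mu>\mu_0/4)+e^{-c\mu_0}$, so $c_s=d^{o(1)}$.

When $\mu\ge\mu_0$, the conditional rejection probability is at most $4/\mu_0$. Write

$$
\omega_s=\mu-E\{(1-\Delta)(y-\mu)^2\mid x\}
-\frac{[E\{(1-\Delta)(y-\mu)\mid x\}]^2}{P(\Delta=1\mid x)}.
$$

By Cauchy–Schwarz, both subtracted terms are $o(\mu)$, uniformly over $\mu\ge\mu_0$. Hence $E\omega_s\ge\mu_0d^{-1-o(1)}$, which gives $G'\ge d^{2\varrho-\varrho^2-o(1)}$. ∎
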